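\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathbb{TV}}
\newcommand{\X}{\bm{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}

\title{\Large\textbf{Covering Short Patterns Is Enough:\\ Sharp Length-Free Extrapolation for Perturbed Language Models}}
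\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbed language model corrupts its prefix at random before it predicts the next token. We prove that token replacement, at any positive intensity and with an arbitrary base model, turns accuracy on the training support into accuracy outside it. The training prefixes are obtained by filtering a hidden Markov source, or a mixture of such sources. The filter need only retain, within each source, a fixed fraction of the prefixes that carry each short token pattern. Let $\eta$ be the in-support discrepancy between two perturbed models, plus a term polynomially small in the pattern length. Their out-of-support discrepancy is then at most $\eta^{1-O(1/\log\log(1/\eta))}$ at a typical prefix, and at most $\eta^{\Omega(1/\log\log(1/\eta))}$ on average. No constant depends on the context length. Both rates are optimal, and they give matching minimax bounds for finite samples. For time-homogeneous sources, adding random insertion reduces the requirement to patterns at the two ends of the prefix. For a single source, a corpus of size polynomial in the context length gives any fixed accuracy, even when the base model is unrestricted.
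\end{abstract}

\noindent{\sl Keywords and phrases:} Extrapolation, invariance principle, large language models, localization, minimax rate, perturbation.

\section{Introduction}

\subsection{Overview}

Cen et al.\ (2026a) proposed to make random perturbation of the prefix part of a language model, at both training and inference. They reported better out-of-support prediction when only $2.5\%$ of the tokens are perturbed. Their thesis is that the perturber itself supplies the ability to extrapolate, whatever the base model.

Their theory does not reach this regime. For replacement of each token with probability $\beta$, their Theorem~3 and Proposition~2 bound the uncertainty at Hamming distance $\delta$ from the support by $2\min\{(1-\beta)\delta,1\}$. This is trivial at every unseen prefix once $\beta\le 1/2$. Their other guarantees need a base class that already extrapolates, a perturber with Dobrushin coefficient below $1/2$, or a perturber that makes every unseen prefix indistinguishable from a seen one. The guarantees also assume exact agreement on the support, which a finite corpus does not provide.

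We ask whether a weak perturbation of an arbitrary model, fitted only approximately, forces accurate prediction on unseen prefixes. We show that it does when the support covers short token patterns, and we find the optimal rates.

\subsection{Motivation}

Think of a corpus as the part of a language that has passed a filter, such as a threshold on a quality score. Rejected prefixes never occur in training, so bounds based on density ratios say nothing about them. An unrestricted model can indeed behave arbitrarily there.

Nevertheless, a few tokens seldom reveal whether a long prefix will be rejected. Every short pattern in a rejected prefix also occurs in many accepted ones. The test prefixes are thus new combinations of familiar pieces, and extrapolation is a form of compositional generalization.

Our results rest on a dichotomy. A perturbed model can depend strongly on only a few positions. Its dependence on all the other positions resembles a Gaussian smoothing of a bounded function, and such a function cannot be tiny on one substantial set and large on another. Coverage deals with the few positions, and analytic continuation deals with the rest.

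\subsection{Related works}

Shen and Meinshausen (2025) showed that pre-additive noise permits extrapolation of monotone regression functions. \v{S}ola et al.\ (2026) extended this idea to interactions. Both use a continuous response that is monotone in the noise, which has no counterpart for a single token. Cen et al.\ (2026b) study trainable perturbations of token embeddings. Dong and Ma (2023) obtain extrapolation from marginal coverage for additive models, and Abbe et al.\ (2023) study the implicit bias of networks on unseen parts of the Boolean cube. On continuous domains, Daskalakis et al.\ (2021) extrapolate very smooth truncated densities and Adcock et al.\ (2026) extrapolate holomorphic functions.

The closest result we know is the transfer inequality of Kalavasis et al.\ (2024). For a polynomial of degree $d$ in independent bits, with all influences small, they bound the error on the cube by the error on a subset of probability $\alpha$. They combine the invariance principle of Mossel et al.\ (2010) with the inequality of Carbery and Wright (2001). This does not cover perturbed models. Truncating such a model at degree $d$ leaves an error $e^{-cd}$, whereas the transfer costs a factor $(Cd/\alpha)^d$, and the product diverges. We assume no bound on the degree or the influences, and we allow dependent tokens.

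We borrow several ideas. As in Kalavasis et al.\ (2024), we pass to Gaussian space by invariance. There we use the localization lemma of Lov\'asz and Simonovits (1993), which Carbery and Wright (2001) and Nazarov et al.\ (2003) applied to sublevel sets of polynomials and analytic functions. We isolate influential positions by hypercontractivity, following Friedgut (1998), and we derive hypercontractivity by the method of Gross (1975). Lemma~\ref{lem:fibre} is a form of reverse hypercontractivity (Borell, 1982), proved by a gradient estimate in the style of Hamilton (1993). Logarithmic Sobolev inequalities for chains are classical (Zegarlinski, 1990); we include a proof of the uniform version that we need.

\subsection{Contribution and organization}

We establish four properties of perturbed models. (i) \textit{Transferability}: one inequality bounds the out-of-support error by the in-support error, uniformly over base models and context lengths. (ii) \textit{Locality}: with random insertion, only the two ends of the prefix need to be covered. (iii) \textit{Learnability}: the inequality gives finite-sample guarantees, including a polynomial sample size for the unrestricted base class. (iv) \textit{Optimality}: the rates in the error, the sample size and the retained fraction cannot be improved, apart from constants in the exponents.

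Section~\ref{sec:method} describes the models, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their limits. All proofs are in the Supplement.

\section{Methodology}\label{sec:method}

\subsection{Models and training}

Let $\cV$ be a finite vocabulary with at least two tokens, and let $\X=(X_1,\dots,X_L)$ be a random prefix with law $\mu$. The training support is a set $\cX\subseteq\cV^L$, and training prefixes have law $\mu(\cdot\mid\cX)$. Unless stated otherwise, probabilities and expectations refer to the unfiltered law $\mu$.

A \textit{base model} is any map $P$ from finite token strings to distributions on $\cV$. Given a perturber $T$, the corresponding \textit{perturbed model} of Cen et al.\ (2026a) is
\[
(TP)(\cdot\mid x)=\E_{\widetilde{\X}\sim T(\cdot\mid x)}P(\cdot\mid\widetilde{\X}).
\]
We define $Tf$ in the same way for a bounded function $f$. For two perturbed models, put
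\[
\Delta(x)=\TV\big\{(TP)(\cdot\mid x),(TP')(\cdot\mid x)\big\},\qquad
\eta=\E\big[\Delta(\X)\mathbf 1\{\X\in\cX\}\big].
\]
We call $\eta$ the \textit{in-support error}. It is at most the mean of $\Delta$ under the training law.

For the finite-sample results, the corpus consists of $n$ independent pairs. In each pair the prefix has law $\mu(\cdot\mid\cX)$, and the next token $Y$ is drawn from a perturbed model $P^*$. Given a finite family $\cF$ of perturbed models, the estimator $\widehat P$ minimizes the empirical mean of the Brier loss $\sum_v\{Q(v\mid\X)-\mathbf 1\{Y=v\}\}^2$ over $Q\in\cF$.

\subsection{Perturbation design}

Fix $p\in(0,1/2]$, $\beta\in(0,1)$, $\gamma\in[0,1)$, and a distribution $Q_0$ on $\cV$ with all probabilities at least $p$. The perturber $T$ has two stages, with all random choices independent.
\begin{itemize}
\item[(i)] \textit{Replacement.} Each token is replaced by a draw from $Q_0$ with probability $\beta$.
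\item[(ii)] \textit{Insertion.} Before each token, $j\ge0$ draws from $Q_0$ are inserted with probability $(1-\gamma)\gamma^j$.
\end{itemize}
The case $\gamma=0$ is the replacement scheme of Cen et al.\ (2026a), applied at every position. Any later edits, such as deletions or swaps, can be absorbed into the base model, so our upper bounds allow them.

Throughout, $C$ and $c$ are positive constants that depend only on $(p,\beta,\gamma)$ and may change from line to line. They never depend on $L$, $\cX$ or the base models.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Definition and basic properties}

A \textit{$p$-chain} is a Markov chain $Z=(Z_1,\dots,Z_L)$ on finite sets $\Omega_1,\dots,\Omega_L$ whose initial and transition probabilities are all at least $p$.

\begin{assumption}\label{ass}
There is a discrete random variable $M$ such that, given $M$, we have $X_i=\chi_i(Z_i)$ for a $p$-chain $Z$ and maps $\chi_i:\Omega_i\to\cV$. The sets, the chain and the maps may depend on $M$.
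\end{assumption}

We call the source \textit{homogeneous} if, given $M$, the sets, the maps and the transition matrices do not depend on $i$.

With $M$ constant, the assumption covers independent tokens, and hidden Markov models whose transition probabilities and nonzero emission probabilities are bounded below. In general $M$ can represent a topic or a meaning, and its law is arbitrary. For example, $M$ may fix a text up to an independent choice among synonyms at each position. Every law satisfies the assumption with $M=\X$. The price of a richer $M$ is that coverage is measured conditionally on it.

\begin{definition}[Coverage]
For a set of positions $J$, the event that the pattern $\X_J$ is covered at level $\alpha$ is
\[
\cC_J(\alpha)=\big\{\PP(\X\in\cX\mid M,\X_J)\ge\alpha\big\}.
\]
The uncovered mass of order $k$ is $\zeta_k(\alpha)=\E\max_{|J|\le k}\PP\{\cC_J(\alpha)^c\mid M\}$.
\end{definition}

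Coverage is a property of the training law. It does not require each pattern to appear in the sample.

As an example, let the tokens be independent draws from $Q_0$, let $\psi$ have mean zero and variance one under $Q_0$, and put
\begin{equation}\label{eq:score}
S=L^{-1/2}\sum_{i=1}^L\psi(X_i),\qquad \cX=\{|S|\le1\}.
\end{equation}
By the central limit theorem, $\zeta_k(1/2)=0$ for $k\le c\sqrt L$ and large $L$. Yet a constant fraction of the prefixes lie at Hamming distance of order $\sqrt L$ from $\cX$.

The next result shows that coverage cannot be dropped. It also shows that a bound in terms of $\zeta_k$ must contain a term polynomial in $1/k$.

\begin{proposition}[Necessity of coverage]\label{prop}
Let $\gamma=0$.
\begin{itemize}
\item[(i)] If no prefix in $\cX$ has the pattern $x_J$, then two perturbed models agree on $\cX$ and have $\Delta=(1-\beta)^{|J|}$ at every prefix with that pattern.
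\item[(ii)] Let the tokens be independent fair bits and let $M$ be constant. For every $k\ge2$ and all large $L$, there are a support with $\zeta_k(1/8)\le2/k$ and two perturbed models with $\eta=0$ and $\PP\{\Delta(\X)\ge k^{-C}\}\ge1/2$.
\end{itemize}
\end{proposition}

\subsection{Extrapolation guarantees}

Our main result is the following inequality. The integer $d$ is a free parameter.

\begin{theorem}[Transferability]\label{thm:main}
Let Assumption~\ref{ass} hold. For any two perturbed models and any integer $k\ge1$, there is a set $J=J(M)$ of at most $k$ positions with the following property. For every support $\cX$, all $\alpha,\eps\in(0,1/2]$ and every integer $d\ge1$,
\begin{equation}\label{eq:main}
\PP\left[\left\{\Delta(\X)>(\eta+k^{-c})\Big(\frac t\alpha\Big)^{Cd}+\Big(\frac{Ct}{d}\Big)^{d/2}\right\}\cap\cC_J(\alpha)\right]\le\eps,
\qquad t=\log\frac1{\alpha\eps}.
\end{equation}
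\end{theorem}

The second term decays faster than any exponential in $d$, while the first grows only exponentially. This is why an arbitrarily small intensity is enough.

Under replacement alone, the set $J$ can lie anywhere in the prefix, as Proposition~\ref{prop}(i) shows. Insertion hides the location of interior tokens and removes this freedom.

\begin{theorem}[Locality]\label{thm:ends}
If, in addition, $\gamma>0$ and the source is homogeneous, then \eqref{eq:main} holds for all pairs of perturbed models with $J$ equal to the first $k$ and the last $k$ positions.
\end{theorem}

To state the resulting rates, write $\zeta=\zeta_k(\alpha)$. In the setting of Theorem~\ref{thm:ends}, one may instead take $\zeta=\PP\{\cC_J(\alpha)^c\}$ for that single set $J$. Define
\[
N(u)=\frac{\log(1/u)}{\log\log(1/u)}.
\]

\begin{corollary}[Rates]\label{cor}
Let Assumption~\ref{ass} hold, let $\alpha,\eps\in(0,1/2]$, and let $\bar\eta\ge\eta+k^{-c}$, with $c$ as in \eqref{eq:main}.
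\begin{itemize}
\item[(i)] (Typical error.) If $\bar\eta$ is small enough, then $\PP\{\Delta(\X)>\bar\eta\,e^{C'N(\bar\eta)}\}\le\eps+\zeta$.
\item[(ii)] (Mean error.) If $\bar\eta$ is small enough, then $\E\Delta(\X)\le e^{-cN(\bar\eta)}+\zeta$.
\item[(iii)] (Severe filtering.) If $\bar\eta\le\exp\{-C\log^2(1/(\alpha\eps))\}$, then $\E\Delta(\X)\le3\eps+\zeta$.
\end{itemize}
The constant $C'$ and the thresholds in (i) and (ii) depend only on $(p,\beta,\gamma,\alpha,\eps)$.
\end{corollary}

Since $\bar\eta\,e^{C'N(\bar\eta)}=\bar\eta^{1-o(1)}$, a typical unseen prefix is predicted almost as well as a seen one. For a test law $\nu\le K\mu$, the right-hand sides are multiplied by $K$. This includes $\nu=\mu(\cdot\mid\cX^c)$, which shares no prefix with the training law.

We now take the two models to be $\widehat P$ and $P^*$.

\begin{theorem}[Learnability]\label{thm:learn}
Let Assumption~\ref{ass} hold and let $u\in(0,1/2]$.
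\begin{itemize}
\item[(i)] If $P^*\in\cF$, then with probability at least $1-u$ over the corpus, Corollary~\ref{cor} applies with
\[
\bar\eta=C\sqrt{\log(|\cF|/u)/n}+k^{-c}.
\]
\item[(ii)] Let $M$ be constant and let $\eta_0\in(0,1)$. There is a finite family $\cF$, depending only on $(L,T,p,\eta_0)$, with the following property. For every perturbed model $P^*$ and every
\[
n\ge(CL)^{C/\eta_0^2}\log(1/u),
\]
with probability at least $1-u$, Corollary~\ref{cor} applies with $\bar\eta=\eta_0+k^{-c}$.
\end{itemize}
\end{theorem}

Part (i) covers any architecture whose parameters occupy $\log_2|\cF|$ bits. Fix $|\cF|$, $\alpha$ and $\eps$, and suppose that $\zeta=0$ for some $k\ge n^{C}$. The typical error is then at most $n^{-1/2+O(1/\log\log n)}$, and the mean error is at most $n^{-c/\log\log n}$.

In part (ii), the base model is an arbitrary table, and the estimator knows neither $\mu$ nor $\cX$. Without perturbation, no amount of data would determine any entry of that table outside $\cX$. Here the perturbation is the only source of inductive bias.

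The factors $\log\log n$ are not artefacts of the proof.

\begin{theorem}[Optimality]\label{thm:lower}
Let the tokens be independent draws from $Q_0$ and let $M$ be constant. Fix $k$. In each part, $L$ is taken large enough in terms of all other parameters.
\begin{itemize}
\item[(i)] Let $\cX$ be as in \eqref{eq:score}, so that $\zeta_k(1/2)=0$. For every small $\eta_0>0$, there are two perturbed models with $\E[\Delta(\X)^2\mid\X\in\cX]\le\eta_0^2$ and
\[
\PP\big\{\Delta(\X)\ge\eta_0e^{cN(\eta_0)}\big\}\ge\tfrac1{25},\qquad \E\Delta(\X)\ge e^{-CN(\eta_0)}.
\]
\item[(ii)] For the same support and every large $n$, there is a class of two perturbed models on which every estimator has worst-case mean error at least $n^{-C/\log\log n}$. In the worst case, its error is also at least $n^{-1/2+c/\log\log n}$ with probability at least $1/100$. Errors are in total variation, and the randomness is that of the corpus and of a fresh prefix from $\mu$.
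\item[(iii)] For every small $\alpha$, there are a support with $\zeta_k(\alpha)=0$ and two perturbed models with $\eta\le\exp\{-c\log^2(1/\alpha)\}$ and $\E\Delta(\X)\ge1/20$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} extends to Markov sources of order $m$ with conditional probabilities at least $p$. Then $|J|\le mk$ and the constants also depend on $m$. To see this, group the tokens into blocks of length $m$, padding the last block with tokens that the base model ignores. The blocks form a $p^m$-chain. The replacement kernel $K$ of a block has entries at least $\beta'=(\beta p)^m$. It therefore equals uniform block replacement at intensity $\beta'$, followed by the Markov kernel $(K-\beta'UK)/(1-\beta')$, where $U$ has uniform rows. Absorb this last kernel, and the insertions, into the base model.
\end{remark}

\begin{remark}
The true model need not be exactly a perturbed model. If it is within mean total variation $\eta_*$ of one under $\mu$, then by the triangle inequality the mean bounds hold with $\eta+\eta_*$ in place of $\eta$ and with $\eta_*$ added.
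\end{remark}

\section{Concluding remarks}\label{sec:conc}

Weak token perturbation makes an arbitrary base class extrapolate from coverage of short patterns, at rates that do not depend on the context length. The results have four limits.

First, they control most prefixes, whereas the uncertainty of Cen et al.\ (2026a) is a supremum. Once the fit is approximate, an exceptional set is unavoidable: the models in Theorem~\ref{thm:lower}(i) have $\Delta\ge1/9$ at some prefixes, however small $\eta_0$ is.

Second, the constants deteriorate as $p$ or $\beta$ decreases, and $p\le1/|\cV|$. The bounds describe rates and are not numerically useful at realistic vocabulary sizes.

Third, inequality \eqref{eq:main} applies to the output of any training algorithm, but we bound $\eta$ only for the Brier estimator, and we make no claim of computational efficiency.

Fourth, Theorem~\ref{thm:ends} combines insertion with replacement. We do not treat insertion alone, or insertion of synonyms that depend on the original prefix.

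\section*{References}
{\small
Abbe, E., Bengio, S., Lotfi, A. and Rizk, K. (2023). Generalization on the unseen, logic reasoning and degree curriculum. \textit{ICML}.

Adcock, B., Brugiapaglia, S. and Wang, X. (2026). Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709.

Borell, C. (1982). Positivity improving operators and hypercontractivity. \textit{Math. Z.} 180.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \textit{Math. Res. Lett.} 8.

Cen, Z., Zhu, J., Shen, X. and Shi, C. (2026a). Perturbation is all you need for extrapolating language models. arXiv:2605.04344.

Cen, Z., Gu, C., Zhu, J., Li, T., Chen, Y. and Shi, C. (2026b). Learning perturbations to extrapolate your LLM. arXiv:2605.13284.

Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. \textit{COLT}.

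Dong, K. and Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. \textit{ICLR}.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \textit{Combinatorica} 18.

Gross, L. (1975). Logarithmic Sobolev inequalities. \textit{Amer. J. Math.} 97.

Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. \textit{Comm. Anal. Geom.} 1.

Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Ledoux, M. (2001). \textit{The Concentration of Measure Phenomenon}. American Mathematical Society.

Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \textit{Random Structures Algorithms} 4.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \textit{Ann. of Math.} 171.

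Nazarov, F., Sodin, M. and Volberg, A. (2003). Local dimension-free estimates for volumes of sublevel sets of analytic functions. \textit{Israel J. Math.} 133.

Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. \textit{J. R. Stat. Soc. Ser. B} 87.

\v{S}ola, M., Shen, X. and B\"uhlmann, P. (2026). Distributional extrapolation for interactions. arXiv:2608.19849.

Zegarlinski, B. (1990). Log-Sobolev inequalities for infinite one dimensional lattice systems. \textit{Comm. Math. Phys.} 133.
}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{Auxiliary results}

\subsection{Notation and cited results}

Write $x^{i,a}$ for $x$ with its $i$th coordinate set to $a$. For a function $g$ on a finite product set, define
\[
D_ig(x)=\max_ag(x^{i,a})-\min_ag(x^{i,a}),\qquad
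\Gamma g(x)=\sum_i\big\{g(x)-\min_ag(x^{i,a})\big\}^2 .
\]
The function $D_ig$ does not depend on coordinate $i$. Put $\Ent(g)=\E g\log g-\E g\log\E g$. Under a product law, $\Inf_i(g)$ is the mean conditional variance of $g$ given all coordinates but $i$.

Let $R_v$ be the replacement operator with intensity $1-e^{-v}$, and let $\cI$ be the insertion operator. Then $R_vR_{v'}=R_{v+v'}$. Moreover $R_v$ commutes with $\cI$, because replacement preserves $Q_0$. Define $s$ by $e^{-2s}=1-\beta$. Then
\begin{equation}\label{eq:split}
Tf=R_sg,\qquad g=R_s\cI f=\cI R_sf .
\end{equation}

The letter $\xi$ denotes a standard Gaussian vector, $U_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}\,\xi)$, and $W_1$ is the Wasserstein distance between laws on $\mathbb R$. We use tensorization of entropy and Herbst's argument (Ledoux, 2001, Chapter~5), together with the following two results.

\begin{fact}[Lov\'asz and Simonovits, 1993]\label{fact:loc}
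Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. There are $a,b\in\mathbb R^n$ and an affine $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1\ell(y)^{n-1}g_j((1-y)a+yb)\,dy>0$ for $j=1,2$.
\end{fact}

\begin{fact}[Mossel et al., 2010, Theorem~3.18]\label{fact:inv}
Let $X_1,\dots,X_L$ be independent, with all nonzero probabilities at least $p_1$. Choose an orthonormal basis $1,e_{i1},e_{i2},\dots$ for the functions of each $X_i$. Expand $h(\X)$ as a polynomial in the $e_{ij}(X_i)$, with at most one factor for each $i$ in every monomial. Let $\tilde h(\xi)$ be the same polynomial in independent standard Gaussian variables. If $h$ has degree at most $m$, variance at most one and all influences at most $\tau$, then
\[
|\E\Psi(h(\X))-\E\Psi(\tilde h(\xi))|\le\|\Psi'''\|_\infty\,C_1^m\sqrt\tau
\]
for every $\Psi\in C^3(\mathbb R)$, where $C_1$ depends only on $p_1$.
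\end{fact}

\subsection{Statements of the lemmas}

We represent a $p$-chain by random maps. Let $\Omega_0$ be a single point and let $P_i$ be the transition matrix from $\Omega_{i-1}$ to $\Omega_i$. Draw $\omega_i(a)\sim P_i(a,\cdot)$ independently over $i$ and $a$, and put $Z_i=\omega_i(Z_{i-1})$. Let $Z^{(i)}$ be the path obtained after resampling the map $\omega_i$.

\begin{lemma}[Chains]\label{lem:chain}
Let $Z$ be a $p$-chain.
\begin{itemize}
\item[(i)] Conditioned on $Z_i\in\Omega_i'$ for all $i$, where each $\Omega_i'\subseteq\Omega_i$ is nonempty, $Z$ is a $p^2$-chain on the sets $\Omega_i'$.
\item[(ii)] For every $g$, $\sum_i\E\{g(Z)-g(Z^{(i)})\}^2\le C\sum_j\E\{D_jg(Z)\}^2$.
\item[(iii)] For every $g>0$, $\Ent(g^2)\le C\,\E\Gamma g$.
\item[(iv)] If $\sum_i(D_i\phi)^2\le1$ everywhere, then $\PP(|\phi-\E\phi|\ge r)\le2e^{-cr^2}$ for all $r>0$.
\end{itemize}
\end{lemma}

\begin{lemma}[Product fibres]\label{lem:fibre}
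For every $p$-chain $Z$ there is a random variable $W$ with two properties. Given $W$, the $Z_i$ are independent with all probabilities at least $p^3/4$. If $\PP(Z\in A)\ge a$ with $a\in(0,1/2]$, then $\PP(Z\in A\mid W)\ge a^C$ with probability at least $9/10$.
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smooth}
\begin{itemize}
\item[(i)] If $|f|\le1$, then $\sum_i(D_iR_sf)^2\le C$ at every string of every length.
\item[(ii)] There is $r>1$, depending only on $(p,\beta)$, such that if $X_i=\chi_i(Z_i)$ for a $p$-chain $Z$, then
$\E\{R_sf(\X)\}^{2r}\le\{\E R_s(f^2)(\X)\}^r$ for all $f\ge0$.
\end{itemize}
\end{lemma}

\begin{lemma}[Influential positions]\label{lem:J}
Let $X_i=\chi_i(Z_i)$ for a $p$-chain $Z$. Let $F_v=Tf_v$ with $|f_v|\le1$, for $v\in\cV$. For each $k\ge1$ there is a set $J$ with $|J|\le k$ such that
\[
\E\,\Xi(\X)\le Ck^{-c},\qquad\text{where }\ \Xi=\max_{v\in\cV}\max_{i\notin J}D_iF_v
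\]
and an empty maximum is zero. If $\gamma>0$ and the source is homogeneous, the bound also holds when $J$ consists of the first $k$ and the last $k$ positions.
\end{lemma}

\begin{lemma}[Gaussian surrogate]\label{lem:sur}
Let the tokens be independent, with all nonzero probabilities at least $p^6/4$. Let $F=Tf$ with $|f|\le1$ and $\max_i\Inf_i(F)\le\tau$. Put $\rho=\sqrt{1-\beta p}$. There are $n\ge1$ and a continuous $g:\mathbb R^n\to[-1,1]$ with $W_1\{F(\X),U_\rho g(\xi)\}\le C\tau^c$.
\end{lemma}

\begin{lemma}[Two-set inequality]\label{lem:gauss}
Let $G=U_\rho g$ with $\rho\in(0,1)$ and $g:\mathbb R^n\to[-1,1]$. Suppose that $\PP(|G(\xi)|<\eta)>\alpha$ and $\PP(|G(\xi)|>\lambda)>\eps$, where $\alpha,\eps\in(0,1)$. Put $t=\log\{e/(\alpha\eps)\}$. For every integer $d\ge1$,
\[
\lambda\le\eta\Big(\frac{200t}{\alpha}\Big)^d+\Big(\frac{22t}{(1-\rho^2)d}\Big)^{d/2}.
\]
\end{lemma}

\section{Proofs}

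\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(i) Let $h_i(b)=\PP(Z_j\in\Omega_j'\text{ for all }j>i\mid Z_i=b)$. Expanding over $Z_{i+1}$ gives $h_i(b)\ge p\,h_i(b')$ for all $b,b'$. The conditioned process is Markov, with transitions
\[
\frac{P_i(a,b)h_i(b)}{\sum_{b'\in\Omega_i'}P_i(a,b')h_i(b')}\ge p^2 .
\]

(ii) Let $\pi$ be the law of $Z$. Fix $i$ and write $Z'=Z^{(i)}$. The hybrid paths $Y^j=(Z_1,\dots,Z_j,Z'_{j+1},\dots,Z'_L)$ run from $Y^{i-1}=Z'$ to $Y^L=Z$. The paths $Z$ and $Z'$ stay together once they meet at a time $l\ge i$. Hence $Y^j$ and $Y^{j-1}$ differ only at coordinate $j$, and only on the event $E_j=\{Z_l\ne Z_l'\text{ for }i\le l\le j\}$.

At time $i$, and afterwards until they meet, the two paths move independently. At each such move $Z'$ avoids any given state with probability at most $1-p$. Changing the state from which move $j+1$ starts costs a factor at most $1/p$. Therefore
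\[
\PP(Y^j=y,\ E_j)\le p^{-1}(1-p)^{j-i+1}\pi(y).
\]
Minkowski's inequality now gives
\[
\|g(Z)-g(Z')\|_2\le p^{-1/2}\sum_{j\ge i}(1-p)^{(j-i)/2}\|D_jg(Z)\|_2 .
\]
Square, sum over $i$, and apply Young's convolution inequality.

(iii) Given all maps but $\omega_i$, the path is a function of $Z_i$, whose probabilities are at least $p$. Under this conditional law,
\[
\Ent(g^2)\le\frac{\Var(g^2)}{\E g^2}\le\frac{4\max g^2}{\E g^2}\Var(g)\le\frac4p\Var(g).
\]
Tensorization over the maps and part (ii) give $\Ent(g^2)\le C\sum_j\E(D_jg)^2$. Given the other coordinates, $Z_j$ takes the value that maximizes $g$ with probability at least $p^2$. Hence $\sum_j\E(D_jg)^2\le p^{-2}\E\Gamma g$.

(iv) For real $\theta$ we have $\Gamma e^{\theta\phi/2}\le\theta^2e^{\theta\phi}/4$. Apply (iii) and Herbst's argument.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fibre}]
Put $\kappa=p/2$ and define the stochastic matrices
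\[
A_i(z,w)=\frac{P_i(z,w)-\kappa/|\Omega_i|}{1-\kappa},\qquad
B_i(w,z)=(1-\kappa)\mathbf 1\{w=z\}+\frac{\kappa}{|\Omega_i|}.
\]
Their entries are at least $p/2$ and $p^2/2$ respectively, and $A_iB_i=P_i$. Generate $W_1,Z_1,W_2,Z_2,\dots$ by $W_i\sim A_i(Z_{i-1},\cdot)$ and $Z_i\sim B_i(W_i,\cdot)$. Then $Z$ has the given law and $W$ is a $(p/2)$-chain.

The law $\pi^w$ of $Z$ given $W=w$ is a product. Its $i$th factor is proportional to $B_i(w_i,\cdot)A_{i+1}(\cdot,w_{i+1})$, with the second term absent for $i=L$. All its coordinate probabilities are thus at least $p^3/4$.

Put $h(w)=\pi^w(A)>0$. Fix $w$ and let $\nu=\pi^w(\cdot\mid A)$, so that $\mathrm{KL}(\nu\|\pi^w)=\log\{1/h(w)\}$. Let $w'$ differ from $w$ only at $i$. The ratio $\Lambda=\pi^{w'}/\pi^w$ depends only on $(z_{i-1},z_i)$, lies in $[c,C]$, and has mean one under $\pi^w$. Since $h(w')/h(w)=\E_\nu\Lambda$, Pinsker's inequality gives
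\[
\{\log h(w')-\log h(w)\}^2\le C\,\mathrm{KL}(\nu_{i-1,i}\|\pi^w_{i-1,i}),
\]
where subscripts denote marginals. Relative entropy with respect to a product law is superadditive over disjoint blocks. Treating even and odd $i$ separately, we find that the right-hand sides sum to at most $C\log\{1/h(w)\}$.

Let $\phi=\sqrt{1+\log(1/h)}$. Since $|\phi(w')-\phi(w)|\le|\log h(w')-\log h(w)|/\phi(w)$, we obtain $\sum_i(D_i\phi)^2\le C$ everywhere.

Finally, $\E h(W)\ge a$ and $h\le1$, so $\PP\{h(W)\ge a/2\}\ge a/2$. Lemma~\ref{lem:chain}(iv), applied to $W$, then gives $\E\phi\le C\sqrt{\log(1/a)}$. By Markov's inequality, $\phi\le10\,\E\phi$ with probability at least $9/10$. On that event $h\ge a^C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(i) Let $K$ be the one-token kernel of $R_s$. Its entries are at least $\kappa=(1-e^{-s})p$. Fix $x$ and tokens $a_i$, and draw $Y_i\sim K(x_i,\cdot)$ independently. Then
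\[
R_sf(x^{i,a_i})-R_sf(x)=\E\{f(Y)\ell_i\},\qquad \ell_i=\frac{K(a_i,Y_i)}{K(x_i,Y_i)}-1 .
\]
The $\ell_i$ are independent and centred, with $\E\ell_i^2\le1/\kappa$. By Bessel's inequality, the squares of these differences sum to at most $1/\kappa$. Maximizing over the $a_i$ gives $\sum_i(D_iR_sf)^2\le4/\kappa$.

(ii) By continuity we may assume $f>0$. For $v\in[0,s]$, put $g_v=R_{s-v}f$ and $h_v=R_v(g_v^2)$. The generator of $R_v$ sends $g$ to $\sum_{i,a}Q_0(a)\{g(y^{i,a})-g(y)\}$. Hence
\[
\partial_vh_v=R_v\Big[\sum_{i,a}Q_0(a)\{g_v(y^{i,a})-g_v(y)\}^2\Big]\ge\frac p4\sum_iR_v\big[(D_ig_v)^2\big].
\]
Couple the replacements of $x$ and $x^{i,a}$ so that they differ at most at $i$. The triangle inequality in $L^2$ gives
\[
\big\{\sqrt{h_v(x)}-\sqrt{h_v(x^{i,a})}\big\}^2\le R_v\big[(D_ig_v)^2\big](x).
\]
Regard $h_v$ as a function of $Z$. Changing $Z_i$ changes only $X_i$, so $\Gamma\sqrt{h_v}\le(4/p)\,\partial_vh_v$.

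For $q\ge1$, convexity gives $\Gamma(h^{q/2})\le q^2h^{q-1}\Gamma\sqrt h$. Lemma~\ref{lem:chain}(iii) therefore yields
\[
\Ent(h_v^q)\le C_2\,q^2\,\E\big[h_v^{q-1}\partial_vh_v\big],
\]
with $C_2$ depending only on $p$. Take $q=q(v)=1+(s-v)/C_2$. Then
\[
\frac{d}{dv}\log\|h_v\|_{q(v)}
=\frac1{\E h_v^q}\Big\{\E\big[h_v^{q-1}\partial_vh_v\big]-\frac{\Ent(h_v^q)}{C_2q^2}\Big\}\ge0 .
\]
Thus $\|h_0\|_{q(0)}\le\|h_s\|_1$. This is the claim with $r=1+s/C_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Write $F_v=R_sg_v$ as in \eqref{eq:split}, and put $b_i=\sum_v\E R_s[(D_ig_v)^2](\X)$. Since $|\cV|\le1/p$, Lemma~\ref{lem:smooth}(i) gives $\sum_ib_i\le C$. Coupling the replacements gives $D_iF_v\le R_sD_ig_v$. By Lemma~\ref{lem:smooth}(ii), for any $J$,
\begin{equation}\label{eq:Xi}
\E\,\Xi^{2r}\le\sum_{i\notin J}b_i^r\le C\max_{i\notin J}b_i^{r-1}.
\end{equation}
If $J$ indexes the $k$ largest $b_i$, then $b_i\le C/k$ outside $J$. This proves the first claim.

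For the second claim, by \eqref{eq:Xi} it suffices to show that $b_i\le Ck^{-1/4}$ for $k<i\le L-k$. We may assume $k\ge4$ and treat one $v$ at a time.

Obtain $Y$ from $\X$ by replacement at intensity $1-e^{-s}$ followed by insertion. Let $\iota_i$ be the position in $Y$ of the $i$th original token, and put
\[
a_i=\E\{(D_{\iota_i}R_sf_v)(Y)\}^2\le4 .
\]
Since $g_v=\cI R_sf_v$, coupling the insertions and applying Jensen's inequality shows that $v$ contributes at most $a_i$ to $b_i$. The $\iota_i$ are distinct, so $\sum_ia_i\le C$ by Lemma~\ref{lem:smooth}(i). We show next that $a_i$ varies slowly with $i$.

Write each row of the transition matrix, and also the initial law, as $p$ times the uniform law plus $1-p$ times a remainder. Generate $Y$ by a sequence of moves whose types are independent and identically distributed. A move is an \textit{insertion} with probability $\gamma$; it emits a draw from $Q_0$ and leaves the state unchanged. Otherwise it is a \textit{step}. A step is \textit{fresh} with probability $p$, in which case the new state is uniform; otherwise the new state is drawn from the remainder. Independently, a step is \textit{replaced} with probability $1-e^{-s}$, in which case it emits a draw from $Q_0$; otherwise it emits the token of the new state.

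Let $O_n$ consist of the string emitted up to and including the $n$th step, together with the state after that step. We claim that, from any starting state,
\begin{equation}\label{eq:shift}
\TV(O_n,O_{n+1})\le C/\sqrt n .
\end{equation}
Split the first $2\lfloor n/4\rfloor$ moves into consecutive pairs. Call the first move of a pair \textit{hidden} if it is an insertion or a fresh replaced step, and the second move is a fresh step. Let $\mathcal G$ record which moves are hidden, all emitted tokens, and the types and states of all other moves.

Both kinds of hidden move emit a draw from $Q_0$, and the next move overwrites the state. Hence, given $\mathcal G$, the number $B$ of steps among the $H$ hidden moves is binomial with $H$ trials. Its success probability lies in $(0,1)$ and depends only on $(p,\beta,\gamma)$. All hidden moves precede the $n$th step. Thus $O_n=\Phi(\mathcal G,n-B)$ and $O_{n+1}=\Phi(\mathcal G,n+1-B)$ for a single map $\Phi$. Given $\mathcal G$, the laws of $B$ and $B-1$ are within $C/\sqrt{H+1}$ in total variation. Finally, $H$ is binomial with $\lfloor n/4\rfloor$ trials and a fixed positive success probability, so $\E(H+1)^{-1}\le C/n$. This proves \eqref{eq:shift}.

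Cut $Y$ after position $\iota_j$. The left part and its final state form a copy of $O_j$. Given these, the right part is the string of $O_{L-j}$ started from that state. Applying \eqref{eq:shift} to both parts gives
\[
|a_j-a_{j+1}|\le4\,\TV\{(Y,\iota_j),(Y,\iota_{j+1})\}\le Cj^{-1/2}+C(L-j-1)^{-1/2}.
\]
If $k<i\le L-k$, this is at most $C/\sqrt k$ for $i\le j<i+k/2$. Since $a_i\le4$, at least $ca_i\sqrt k$ indices $j$ then satisfy $a_j\ge a_i/2$. Hence $a_i^2\sqrt k\le C$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sur}]
We may assume $0<\tau<1$; the other cases are trivial. Let $\pi_i$ be the law of $X_i$. Let $\Pi_\rho$ keep each token with probability $\rho$ and otherwise resample it from $\pi_i$. This operator multiplies the part of degree $j$ by $\rho^j$.

The one-token replacement kernel $K$ of $T$ has entries at least $\beta p=1-\rho^2$. So
\[
K_i'(a,y)=\rho^{-2}\Big\{K(a,y)-(1-\rho^2)\sum_b\pi_i(b)K(b,y)\Big\}
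\]
is a Markov kernel, and $K$ equals the $i$th factor of $\Pi_{\rho^2}$ followed by $K_i'$. On the support of $\X$ we therefore have $F=\Pi_\rho h$ and $h=\Pi_\rho f_0$, with $|f_0|\le1$. The Cauchy--Schwarz inequality on the coefficients gives $\Inf_i(h)\le\{\Inf_i(F)\Inf_i(f_0)\}^{1/2}\le\sqrt\tau$.

Let $\Psi$ be $1$-Lipschitz. Gaussian mollification at scale $b$ changes it by at most $b$ and makes its third derivative at most $Cb^{-2}$. Truncating $h$ at degree $m$ changes both $h$ and $\tilde h$ by at most $\rho^m$ in $L^2$. By Fact~\ref{fact:inv},
\[
|\E\Psi(h)-\E\Psi(\tilde h)|\le2\rho^m+2b+Cb^{-2}C_1^m\tau^{1/4}.
\]
The same holds for $F$. Take $b=\tau^{1/16}$ and $m=\lfloor c\log(1/\tau)\rfloor$, with $c$ small. Then $W_1(h,\tilde h)$ and $W_1(F,\tilde F)$ are at most $C\tau^c$.

Let $g$ be $\tilde h$ clipped to $[-1,1]$. Since $|h|\le1$, taking $\Psi$ to be the distance to $[-1,1]$ gives $\E|\tilde h-g|\le C\tau^c$. The polynomials are multilinear, so $\tilde F=U_\rho\tilde h$. As $U_\rho$ contracts Gaussian $L^1$, we get $\E|\tilde F-U_\rho g|\le C\tau^c$.
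\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We may assume $\lambda>\eta$. The sets $A=\{|G|<\eta\}$ and $B=\{|G|>\lambda\}$ are then open and disjoint. Apply Fact~\ref{fact:loc} to $\mathbf 1_A-\alpha$ and $\mathbf 1_B-\eps$, each multiplied by the Gaussian density. We obtain a probability measure on a segment that gives mass more than $\alpha$ to $A$ and more than $\eps$ to $B$. The segment is not a point, since it meets both sets.

Parametrize its line by arc length $y$. The measure has a density $q$ such that $q(y)e^{y^2/2}$ is log-concave. Let $y_0$ be a mode of $q$ and put $H=q(y_0)$.

We need two tail bounds. The function $q(y)e^{(y-y_0)^2/2}$ is log-concave, and its one-sided derivatives show that it is also maximal at $y_0$. It therefore decreases on each side of $y_0$. Comparison with the half-normal law shows that the mass of $\{|y-y_0|>r\}$ is at most $e^{-r^2/2}$.

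Next, $q(y_0\pm e/H)\le H/e$, because $q$ is unimodal with integral one. By log-concavity, $q(y)\le He^{-H|y-y_0|/e}$ when $|y-y_0|\ge e/H$. Since $t\ge1$, the mass of $\{|y-y_0|>9t/H\}$ is at most $2e^{1-9t/e}\le e^{-t}$.

Let $I$ be the closed interval with centre $y_0$ and radius $\min\{\sqrt{2t},9t/H\}$. Its complement has mass at most $e^{-t}=\alpha\eps/e$. So $I$ contains a point $y_*$ of $B$, and $E=A\cap I$ has length at least $\alpha/(2H)$. Thus
\[
|I|\le\sqrt{8t},\qquad |I|/|E|\le36t/\alpha .
\]

Put $h=|E|/d$. The function $y\mapsto\sum_{j\in\mathbb Z}\mathbf 1_E(y+jh)$ has mean $d$ over $[0,h)$. Hence $E$ contains points $y_1<\dots<y_d$ with gaps at least $h$. The Lagrange interpolant of $G$ at these points has absolute value at $y_*$ at most
\[
\eta\sum_{j=1}^d\frac{(|I|/h)^{d-1}}{(j-1)!\,(d-j)!}
=\eta\Big(\frac{2|I|}{|E|}\Big)^{d-1}\frac{d^d}{d!}\le\eta\Big(\frac{200t}{\alpha}\Big)^d .
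\]

It remains to bound the interpolation error. Let $\mathrm{He}_d$ be the Hermite polynomial with $\E\,\mathrm{He}_d(\xi_1)^2=d!$. Differentiating the Gaussian kernel shows that the $d$th derivative of $G$ along any unit vector is bounded by
\[
(1-\rho^2)^{-d/2}\,\E|\mathrm{He}_d(\xi_1)|\le(1-\rho^2)^{-d/2}\sqrt{d!}.
\]
The interpolation error at $y_*$ is therefore at most
\[
(1-\rho^2)^{-d/2}\frac{|I|^d}{\sqrt{d!}}\le\Big(\frac{8et}{(1-\rho^2)d}\Big)^{d/2}.
\]
Since $|G(y_*)|>\lambda$ and $8e<22$, the lemma follows.
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ends}]
Put $f_v=P(v\mid\cdot)-P'(v\mid\cdot)$ and $F_v=Tf_v$. Then $|f_v|\le1$, $\Delta=\frac12\sum_v|F_v|$ and $|F_v|\le\Delta$. Given $M$, choose $J$ by the first claim of Lemma~\ref{lem:J} for Theorem~\ref{thm:main}, and by the second claim for Theorem~\ref{thm:ends}. In both cases $\E\,\Xi\le Ck^{-c}$.

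Let $\lambda>0$ satisfy $\PP[\{\Delta>\lambda\}\cap\cC_J(\alpha)]>\eps$. In particular $\lambda<1$. We will show that
\begin{equation}\label{eq:goal}
\lambda\le(\eta+k^{-c})\,e^{Ct}(t/\alpha)^{Cd}+(Ct/d)^{d/2}.
\end{equation}
Note that $t\ge\log4$ and $t/\alpha>e$, so constant factors can be absorbed into these expressions.

\textit{Step 1: fix a pattern.} Since $|\cV|\le1/p$, some $F=F_v$ satisfies
\[
\PP[\{|F|>p\lambda\}\cap\cC_J(\alpha)]>p\eps.
\]
Write $\PP'$ and $\E'$ for conditioning on a value of $(M,\X_J)$. The covered values with $\PP'(|F|>p\lambda)\ge p\eps/2$ have total probability greater than $p\eps/2$. By Markov's inequality, each of the bounds
\[
\E'\big[|F|\mathbf 1_{\cX}\big]\le\frac{4\eta}{p\eps},\qquad \E'\,\Xi\le\frac{4\,\E\,\Xi}{p\eps}
\]
fails with probability at most $p\eps/4$. Fix a covered value with all three properties. Coverage gives $\PP'(\X\in\cX)\ge\alpha$, and so
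\[
\PP'(|F|\le\eta_1)\ge\alpha/2,\qquad\text{where }\ \eta_1=8\eta/(p\alpha\eps).
\]

\textit{Step 2: fix a product fibre.} Under $\PP'$, the hidden path is a $p^2$-chain by Lemma~\ref{lem:chain}(i). Apply Lemma~\ref{lem:fibre} to the events $\{|F|\le\eta_1\}$ and $\{|F|>p\lambda\}$, and apply Markov's inequality to $\E'[\Xi\mid W]$. Each of the three conclusions holds with probability at least $9/10$. Hence there is one value $w$ of $W$ whose conditional law $\PP^w$ satisfies
\[
\PP^w(|F|\le\eta_1)\ge2\alpha',\qquad \PP^w(|F|>p\lambda)\ge2\eps',\qquad \E^w\,\Xi\le Ck^{-c}/\eps,
\]
where $\alpha'=\alpha^C$ and $\eps'=\eps^C$. Under $\PP^w$ the tokens are independent, with nonzero probabilities at least $p^6/4$. The tokens in $J$ are constant and have influence zero. For $i\notin J$, we have $\Inf_i(F)\le\E^w(D_iF)^2/4\le\E^w\,\Xi$.

\textit{Step 3: pass to Gaussian space.} Lemma~\ref{lem:sur} provides $G=U_\rho g$ with $W_1\{F(\X),G(\xi)\}\le\delta^2$ under $\PP^w$, where $\delta=Ck^{-c}/\eps$ for suitable constants. In an optimal coupling, $|F-G|<\delta$ with probability at least $1-\delta$.

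If $\delta\ge\min\{\alpha',\eps'\}$, then $\lambda<1\le\delta e^{Ct}$, and \eqref{eq:goal} holds. Otherwise
\[
\PP(|G|<\eta_1+\delta)>\alpha',\qquad \PP(|G|>p\lambda-\delta)>\eps' .
\]
Since $\log\{e/(\alpha'\eps')\}\le Ct$, Lemma~\ref{lem:gauss} gives
\[
p\lambda-\delta\le(\eta_1+\delta)(Ct/\alpha')^d+(Ct/d)^{d/2}.
\]
As $\eta_1+\delta\le Ce^t(\eta+k^{-c})$, this proves \eqref{eq:goal}.

\textit{Step 4: conclude.} If $d\ge t$, then $e^{Ct}\le(t/\alpha)^{Cd}$. So $\lambda$ is strictly below the threshold in \eqref{eq:main}, provided the constant $C$ there is large enough. If $d<t$, that threshold exceeds one, and again $\lambda$ is below it. The threshold itself therefore cannot be such a $\lambda$, which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $C_0\ge1$ be the constant $C$ in \eqref{eq:main}, and let $\lambda$ be the threshold there with $\bar\eta$ in place of $\eta+k^{-c}$. Then $\PP(\Delta>\lambda)\le\eps+\zeta$ and $\E\Delta\le\lambda+\eps+\zeta$. Write $\ell=\log(1/\bar\eta)$ and $N=\ell/\log\ell$, so that $N\log N\sim\ell$ as $\ell\to\infty$.

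(i) Take $d=\lceil3N\rceil$. The first term of $\lambda$ is $\bar\eta\,e^{O(N)}$. The second is $\exp\{-(3/2-o(1))\ell\}$, which is at most $\bar\eta$ for large $\ell$.

(ii) Take $d=\lfloor N/(4C_0)\rfloor$, $t=d/(e^2C_0)$ and $\eps=e^{-t}/\alpha$. For large $\ell$ we have $\eps\le1/2$ and $\log(t/\alpha)\le2\log\ell$. Hence
\[
\lambda+\eps\le e^{-\ell/2}+e^{-d}+e^{-t}/\alpha\le e^{-cN}.
\]

(iii) Take $d=\lceil e^2C_0t\rceil$. The second term of $\lambda$ is at most $e^{-d}\le\eps$. Since $\log(t/\alpha)\le2t$, the first term is at most $\bar\eta\,e^{Ct^2}$. This is at most $\eps$ if the constant in the hypothesis is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
For $Q\in\cF$, let $r_Q$ be the mean of $\|Q(\cdot\mid\X)-P^*(\cdot\mid\X)\|_2^2$ under the training law. The excess Brier loss of $Q$ over $P^*$ is bounded by $2$ in absolute value, has mean $r_Q$, and has second moment at most $8r_Q$.

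By Bernstein's inequality and a union bound, with probability at least $1-u$ every empirical excess loss is within $r_Q/2+C\log(|\cF|/u)/n$ of $r_Q$. On this event $r_{\widehat P}\le3\min_Qr_Q+C\log(|\cF|/u)/n$. The Cauchy--Schwarz inequality gives $\eta^2\le|\cV|\,\mu(\cX)\,r_{\widehat P}$. Hence
\begin{equation}\label{eq:oracle}
\eta^2\le C\min_{Q\in\cF}\E\|Q(\cdot\mid\X)-P^*(\cdot\mid\X)\|_2^2+C\,\frac{\log(|\cF|/u)}n .
\end{equation}
This proves (i).

For (ii), first fix $\mu$. Let $F=Tf$ with $|f|\le1$, and regard $F(\X)$ as a function of the independent maps $\omega_1,\dots,\omega_L$. Let $\sum_AF_A$ be its Hoeffding decomposition. By \eqref{eq:split} and Lemmas~\ref{lem:chain}(ii) and~\ref{lem:smooth}(i),
\[
\sum_A|A|\,\|F_A\|_2^2=\frac12\sum_i\E\{F(Z)-F(Z^{(i)})\}^2\le C .
\]
So $F$ is within $C/\sqrt m$, in $L^2$, of its projection on the terms with $|A|\le m$. Each map takes at most $C$ values. The projection therefore lies in the unit ball of a fixed space of dimension at most $(CL)^m$.

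Cover this ball at radius $m^{-1/2}$, once for each output token. This divides all perturbed models into at most $\exp\{(CL)^m\}$ classes of diameter at most $C/\sqrt m$ in $L^2(\mu)$. Choose one model from each class.

We now remove the dependence on $\mu$. Up to relabelling, there are at most $C^L$ choices of the sets $\Omega_i$ and the maps $\chi_i$, and a chain has at most $CL$ parameters. There is thus a list of at most $\exp\{CL\log(2L)\}$ sources, each built from a $p$-chain, that matches the initial and transition probabilities of any given source to within $p/L$. The matching source $\mu'$ satisfies $\mu\le(1+1/L)^L\mu'\le e\mu'$.

Let $\cF$ be the union of the chosen models over this list. For $m\ge2$, we have $\log|\cF|\le(CL)^m$, and the minimum in \eqref{eq:oracle} is at most $C/m$. Taking $m=\lceil C/\eta_0^2\rceil$ gives $\eta\le\eta_0$ at the stated sample size.
\end{proof}

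\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All three parts use one construction. Put
\[
b=1-\beta,\qquad \sigma^2=(1-\gamma)^{-1}-b^2,\qquad a=b^2/(8\sigma^2).
\]
For an integer $d\ge1$, define the entire function
\[
G(z)=e^{-az^2}\sum_{j\ge d}\frac{(az^2)^j}{j!},\qquad\text{which satisfies }\ |G(z)|\le e^{2a(\operatorname{Im}z)^2}.
\]
For real $z$, $G(z)$ is the probability that a Poisson variable with mean $az^2$ is at least $d$. It increases with $|z|$, it is at least $1/2$ when $az^2\ge d$, and
\begin{equation}\label{eq:poisson}
e^{-az^2}(az^2)^d/d!\le G(z)\le(az^2)^d/d! .
\end{equation}

Fix $z_0\in\mathbb R$, and let $\xi,\xi',\xi''$ be independent standard Gaussian variables. Put
\[
\varphi(y)=\E\,G\{(y+\mathrm i\sigma\xi)/b-z_0\}.
\]
This function is real and continuous, and $|\varphi|\le\E e^{\xi^2/4}=\sqrt2$. The law of $\xi'+\mathrm i\xi$ is rotation invariant, so the mean value property gives
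\begin{equation}\label{eq:deconv}
\E\varphi(bz+\sigma\xi')=G(z-z_0),\qquad z\in\mathbb R .
\end{equation}

For a string $y$ of any length, let $S(y)=L^{-1/2}\sum_j\psi(y_j)$ and $f(y)=\varphi(S(y))$. Let $S'$ and $S''$ be the scores of two conditionally independent perturbations of $\X$. Then $(S,S',S'')$ is a normalized sum of independent and identically distributed vectors, one for each original position. Computing their covariance shows that it converges in law to $(\xi,b\xi+\sigma\xi',b\xi+\sigma\xi'')$. By \eqref{eq:deconv}, as $L\to\infty$,
\[
\E\{Tf(\X)-G(S-z_0)\}^2=\E\big[\{\varphi(S')-G(S-z_0)\}\{\varphi(S'')-G(S-z_0)\}\big]\to0 .
\]
Let the two base models give probability $1/2\pm f/8$ to one fixed token and the remaining probability to a second. Then $\Delta=|Tf|/4$, and so
\begin{equation}\label{eq:limit}
\Delta(\X)-G(S-z_0)/4\to0\quad\text{in }L^2 .
\end{equation}
Also, for a fixed interval $I$, we have $\PP(S\in I\mid\X_J)\to\PP(\xi\in I)$, uniformly over $|J|\le k$ and over patterns.

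(i) Take $z_0=0$, and let $d$ be the least integer with $a^d/d!\le\eta_0$. Then $a^d/d!>a\eta_0/d$, and $d\sim N(\eta_0)$ as $\eta_0\to0$. By \eqref{eq:poisson}, $G\le\eta_0$ on $[-1,1]$, while
\[
G(z)\ge e^{-4a}4^da\eta_0/d\qquad\text{for }|z|\ge2.
\]
Moreover $\PP(|\xi|\ge2)>1/25$, and $\E G(\xi)\ge\frac12\PP(a\xi^2\ge d)\ge e^{-Cd}$. The claims follow from \eqref{eq:limit}.

(ii) Use (i) with $\eta_0=1/(4\sqrt n)$. The probabilities of the two tokens lie in $[1/4,3/4]$ under both models. Hence the Kullback--Leibler divergence between the two corpus laws is at most $6n\eta_0^2<1/2$, and their total variation distance is at most $1/2$.

Let $\Delta_+$ and $\Delta_-$ be the errors of an estimator against the two models. Then $\Delta_++\Delta_-\ge\Delta$ at every prefix. Integrate against the minimum of the two corpus laws, which has mass at least $1/2$. One of the two mean errors is then at least $\E\Delta/4$. Likewise, for any $\lambda$, under one of the models the error is at least $\lambda/2$ with probability at least $\PP(\Delta\ge\lambda)/4$. Since $N(\eta_0)\sim\log n/(2\log\log n)$, the claims follow from (i).

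(iii) Take $z_0=\sqrt{d/a}$ and $\cX=\{|S-z_0|\le e^{-d}\}$. The limiting probability of $\cX$ exceeds $e^{-C_3d}$, for a constant $C_3$. With $d=\lfloor\log(1/\alpha)/C_3\rfloor$, we get $\zeta_k(\alpha)=0$ for large $L$. On $\cX$, \eqref{eq:poisson} gives $G(S-z_0)\le e^{a-2d^2}$. On $\{S\le0\}$, we have $G(S-z_0)\ge1/2$. By \eqref{eq:limit}, $\eta\le e^{a-2d^2}$ and $\E\Delta\ge1/20$ for large $L$.
\end{proof}

\subsection{Proofs of propositions}

\begin{proof}[Proof of Proposition~\ref{prop}]
Given $f$ with $|f|\le1$, let two base models give probability $(1\pm f)/2$ to one token and the remaining probability to a second. Then $\Delta=|Tf|$.

(i) Take $f(y)=\prod_{i\in J}\{\mathbf 1\{y_i=x_i\}-\beta Q_0(x_i)\}$. Then $|f|\le1$ and $Tf(y)=(1-\beta)^{|J|}\mathbf 1\{y_J=x_J\}$.

(ii) Let $m=\lceil2\log_2k\rceil$ and take $2^m$ disjoint blocks of $m$ positions. Let $\cX$ be the set of prefixes in which no block consists entirely of ones. Its probability is $(1-2^{-m})^{2^m}\in[1/4,1/e]$. Let $f$ be the average, over the blocks, of the functions from (i) for the all-ones pattern. Then $\Delta=0$ on $\cX$, and $\Delta\ge\{(1-\beta)/2\}^m\ge k^{-C}$ outside $\cX$.

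For $|J|\le k$, let $\Sigma$ be the sum, over the blocks that meet $J$, of the conditional probability given $\X_J$ that the block is all ones. The blocks are independent, so $\PP(\X\in\cX\mid\X_J)\ge(1-\Sigma)/4$. Since $\E\Sigma\le k2^{-m}\le1/k$, we have $\PP(\Sigma>1/2)\le2/k$. Hence $\zeta_k(1/8)\le2/k$.
\end{proof}

\end{document}
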